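# Spectral Radii and Completeness of the Successive Difference Substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general successive difference substitution algorithm (KSDS) depends on $n$ positive weights. We determine all the weights for which it proves every form that is positive definite on $\mathbb R^n_+$, and all the weights for which it refutes every form that is negative somewhere on $\mathbb R^n_+$. Each answer is a system of $n-1$ inequalities between spectral radii. The second one disproves a conjecture of Xu and Yao and gives its exact range of validity.

## 1 Introduction

Given positive weights $q=(q_1,\ldots,q_n)$, the algorithm KSDS tests a form for nonnegativity on $\mathbb R^n_+$ by repeatedly substituting the row permutations of the matrix

$$
K(q)=\begin{pmatrix}
q_1&q_2&\cdots&q_n\\
&q_2&\cdots&q_n\\
&&\ddots&\vdots\\
0&&&q_n
\end{pmatrix}.
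$$

The choice $q_j=1$ is L. Yang's algorithm SDS [1], and the choice $q_j=1/j$ is Y. Yao's algorithm NEWTSDS [3]. We call $q$ *positively complete* if KSDS proves every positive definite form. We call it *negatively complete* if KSDS refutes every form that is not positive semi-definite.

Yao [3] proved that NEWTSDS has both properties, and Hou and Shao [4] bounded its number of rounds. SDS is negatively complete [2], but it fails on some positive definite ternary forms [3]. Its subdivisions do not become arbitrarily fine [5], a phenomenon also known for Poincaré's continued fraction algorithm [8]. Hou and Xu [6] derived both properties from the convergence of the subdivisions, and studied convergence for column stochastic matrices. Among the matrices $K(q)$, only that of NEWTSDS is column stochastic.

For general weights, Xu and Yao [7] used majorization to find a necessary condition for positive termination. Their condition does not involve $q$. They also conjectured that every $q$ is negatively complete.

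We ask how the power of KSDS depends on its weights, and in particular which weights are complete. Let $\mathcal B(q)$ be the set of the $n!$ row permutations of $K(q)$, let $q_{[i,j]}=(q_i,\ldots,q_j)$, and let $\rho$ denote the spectral radius. Put

$$
\rho^+(q)=\max_{B\in\mathcal B(q)}\rho(B),\qquad
\rho^-(q)=\min_{1\le l\le n}\ \min_{B\in\mathcal B(q_{[1,l]})}\rho(B).
$$

**Main result.** Let $n\ge2$. The weights $q$ are positively complete if and only if

$$
\rho^-(q_{[1,k]})\ \ge\ \rho^+(q_{[k+1,n]})\qquad(k=1,\ldots,n-1). \tag{P}
$$

They are negatively complete if and only if

$$
\rho^+(q_{[1,k]})\ \ge\ \rho^-(q_{[k+1,n]})\qquad(k=1,\ldots,n-1). \tag{N}
$$

For instance, the weights $q_j=j^{-s}$ are negatively complete exactly when $s\ge0$, and positively complete for all $n$ exactly when $s\ge1$. Thus SDS and NEWTSDS are the two critical points of this family.

Section 2 recalls the algorithm and interprets $\rho^\pm$ by majorization. Section 3 treats (P), together with the number of rounds required. Section 4 treats (N) and ends with examples. Some remaining questions are collected in Section 5.

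## 2 The algorithm KSDS and its growth rates

Inequalities between vectors or matrices are entrywise. We write $|x|$ for the sum of the entries of $x$, and put $\mathbf 1=(1,\ldots,1)^T$ and $\Delta=\{x\in\mathbb R^n_+:|x|=1\}$. The letter $P$ denotes a permutation matrix, and $K=K(q)$. We use the Perron–Frobenius theorem freely.

**Definition 2.1.** A real form $f$ is *positive semi-definite* if $f\ge0$ on $\Delta$, and *positive definite* if $f>0$ on $\Delta$. It is *trivially positive* if it has no negative coefficient, and *trivially negative* if $f(\mathbf 1)<0$.

KSDS starts from the set $\{f\}$. One *round* replaces each form $g$ by the forms $g(BX)$, $B\in\mathcal B(q)$, and discards the trivially positive ones. The algorithm terminates positively (proves $f$) if nothing is left. It terminates negatively (refutes $f$) if a trivially negative form appears.

A *word* of length $m$ is a product of $m$ members of $\mathcal B(q)$. Trivial positivity is preserved by substitution, so we have the following (compare [7, Lemma 2.1]).

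1. KSDS proves $f$ within $m$ rounds if and only if $f(MX)$ is trivially positive for all words $M$ of length $m$.
2. KSDS refutes $f$ if and only if $f(M\mathbf 1)<0$ for some nonempty word $M$.

All our counterexamples to completeness come in open sets, so nothing changes if the input is required to be rational.

We record three elementary facts.

**(a)** If $w$ is a row vector and $B=PK$, then $(wB)_j=q_js_j$, where $s_j$ is the sum of the first $j$ entries of the rearrangement $wP$.

**(b)** $K$ maps $\mathbb R^n_+$ onto the cone $x_1\ge\cdots\ge x_n\ge0$, and maps positive vectors to strictly decreasing ones. Hence the cones $B\mathbb R^n_+$, $B\in\mathcal B(q)$, cover $\mathbb R^n_+$.

**(c)** If $H\in\mathcal B(q_{[1,k]})$ and $G\in\mathcal B(q_{[k+1,n]})$, then

$$
\langle H,G\rangle:=\begin{pmatrix}H&E\\0&G\end{pmatrix}\in\mathcal B(q),
$$

where every row of $E$ is $q_{[k+1,n]}$. Every reducible $B\in\mathcal B(q)$ has this form. Indeed, column $j$ of $B$ has $j$ nonzero entries, so an invariant set of coordinates with largest element $k$ must be $\{1,\ldots,k\}$. Moreover, every $B\in\mathcal B(q)$ has $B_{nn}=q_n$. Hence $\rho(B)\ge q_n$, and $B$ is primitive whenever it is irreducible.

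**Definition 2.2.** For a row vector $w\ge0$, let $\Phi^+(w)_j$ be $q_j$ times the sum of the $j$ largest entries of $w$. Define $\Phi^-(w)_j$ in the same way with the $j$ smallest entries.

In the majorization order of [7], which compares partial sums, the decreasing rearrangement of $w$ is the greatest rearrangement and the increasing one is the least. By (a),

$$
\Phi^-(w)\le wB\le\Phi^+(w)\qquad(B\in\mathcal B(q)), \tag{1}
$$

and each bound is attained in all coordinates by a single $B$. Extremal matrices of this kind were used to compute joint spectral radii in [9] and [10]. The next lemma follows that idea.

**Lemma 2.1.** There are row vectors $z>0$ and $u>0$ with $\Phi^+(z)=\rho^+(q)z$ and $\Phi^-(u)\ge\rho^-(q)u$.

*Proof.* Brouwer's theorem gives $z\ge0$ with $|z|=1$ and $\Phi^+(z)=\lambda z$. Since $\Phi^+(z)>0$, we have $z>0$. By (1), $zB\le\lambda z$ for all $B\in\mathcal B(q)$, with equality for one of them. Hence $\lambda=\rho^+(q)$.

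For $t>0$, the map $w\mapsto\Phi^-(w)+t|w|\mathbf 1^T$ likewise has a positive eigenvector. Its eigenvalue is $\rho(B+t\mathbf 1\mathbf 1^T)$ for some $B\in\mathcal B(q)$. Letting $t\to0$ along a subsequence, we get $v\ge0$ with $|v|=1$ and $\Phi^-(v)=\mu v$, where $\mu\ge\rho^-(q)>0$.

The numbers $v_j/q_j$ are nondecreasing, so the zero entries of $v$ are the first $l$ for some $l<n$. If $l=0$, take $u=v$. Otherwise, induction on $n$ gives a suitable vector $u'$ for $q_{[1,l]}$. Take $u=v+t(u',0)$ with $t>0$ so small that the $l$ smallest entries of $u$ are those of $tu'$. The required inequality holds for $j\le l$ because $\rho^-(q_{[1,l]})\ge\rho^-(q)$. It holds for $j>l$ because $\Phi^-(u)\ge\Phi^-(v)$. ∎

**Definition 2.3.** The *cell* of a word $M$ is the simplex $\Delta\cap M\mathbb R^n_+$. Let $\delta_m$ be the largest diameter, in the maximum norm, of the cell of a word of length $m$. Let $\operatorname{dep}_d(\varepsilon)$ be the supremum of the number of rounds of KSDS over all forms of degree $d$ that have coefficients in $[-1,1]$ and are at least $\varepsilon$ on $\Delta$.

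The first inequality below is the usual estimate behind [3], [4] and [6].

**Lemma 2.2.** Let $d\ge2$.

1. There are $c,C>0$, depending only on $n$ and $d$, such that $\operatorname{dep}_d(C\delta_m)\le m<\operatorname{dep}_d(c\delta_m^2)$ for all $m\ge1$.
2. Suppose that some $B\in\mathcal B(q)$ has two distinct eigenvectors in $\Delta$. Then KSDS fails to terminate on a nonempty open set of positive definite forms of degree $d$.

*Proof.* Let $p_1,\ldots,p_n$ be the vertices of the cell of a word $M$ of length $m$. The coefficients of $f(MX)$ are positive multiples of the values of the symmetric multilinear form of $f$ at $d$-tuples of these vertices. If the coefficients of $f$ lie in $[-1,1]$, these values are within $C\delta_m$ of $f(p_1)$. This gives the first inequality.

Now let $p,p'\in\Delta$ with $p_i-p'_i=\delta>0$. Put

$$
\ell=x_i-\Big(p'_i+\frac{\delta}{d}\Big)|X|,\qquad
f=|X|^{d-2}\Big(\ell^2+\frac{\delta^2}{2d^2}|X|^2\Big).
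$$

The coefficients of $f$ are bounded in terms of $n$ and $d$, and $f\ge\delta^2/(2d^2)$ on $\Delta$. Moreover,

$$
f(sp+tp')=\frac{\delta^2}{d^2}(s+t)^{d-2}\Big(\big((d-1)s-t\big)^2+\tfrac12(s+t)^2\Big),
$$

in which the coefficient of $st^{d-1}$ is $-\delta^2/(2d)$. So $f(MX)$ is not trivially positive when the cell of $M$ contains $p$ and $p'$. Taking $\delta=\delta_m$ and rescaling $f$ gives the second inequality.

Finally, eigenvectors $p,p'\in\Delta$ of $B$ lie in the cell of $B^m$ for every $m$. So KSDS terminates neither on $f$ nor on any form sufficiently near $f$. ∎

## 3 Positive completeness and the first main result

A cell shrinks by a definite factor in one round if the column sums of its word are comparable. We show that (P) keeps these sums sufficiently balanced. For a row vector $w>0$, let $w_{(1)}\le\cdots\le w_{(n)}$ be its entries in increasing order, and put $R(w)=w_{(n)}/w_{(1)}$.

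**Lemma 3.1.** If (P) holds, then $R(\mathbf 1^TM)=O(m+1)$ uniformly over the words $M$ of length $m$. If all the inequalities in (P) are strict, then $R(\mathbf 1^TM)=O(1)$.

*Proof.* For $1\le k<n$, put $\mu_k=\rho^-(q_{[1,k]})$ and $\lambda_k=\rho^+(q_{[k+1,n]})$. Let $u^k\in\mathbb R^k$ and $z^k\in\mathbb R^{n-k}$ be the corresponding vectors from Lemma 2.1. Define

$$
L_k(w)=\min_{j\le k}\frac{w_{(j)}}{u^k_{(j)}},\qquad
U_k(w)=\max_{j\le n-k}\frac{w_{(k+j)}}{z^k_{(j)}} .
$$

*Step 1: estimates for one round.* Let $w'=wB$ with $B\in\mathcal B(q)$, and write $w'_j=q_js_j$ as in (a). The $s_j$ increase with $j$, so

$$
w_{(j)}\le s_j\le nw_{(n)},\qquad (\min q)\,s_j\le w'_{(j)}\le(\max q)\,s_j .
$$

Hence there is $C\ge2$, depending only on $q$, such that every $\mu_k\le C$ and

$$
\frac{w_{(1)}}{C}\le L_k(w)\le Cw_{(1)},\quad
\frac{R(w)}{C}\le\frac{U_k(w)}{L_k(w)}\le CR(w),\quad
w'_{(j)}\ge\frac{w_{(j)}}{C},\quad R(w')\le CR(w). \tag{2}
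$$

We claim that, after enlarging $C$, there is a constant $\theta\in(0,1)$ such that

$$
L_k(w')\ge\mu_kL_k(w)\quad\text{if } w_{(k+1)}\ge Cw_{(1)}, \tag{3}
$$

$$
U_k(w')\le\lambda_kU_k(w)+Cw'_{(k)}, \tag{4}
$$

$$
U_k(w')\le\theta\lambda_kU_k(w)+Cw'_{(k+1)}. \tag{5}
$$

For $j\le k$, we have $w'_j\ge L_k(w)\Phi^-(u^k)_j\ge\mu_kL_k(w)u^k_j$. For $j>k$, we have $w'_j\ge(\min q)w_{(k+1)}$. This is at least $\mu_kL_k(w)\max u^k$ once $w_{(k+1)}/w_{(1)}$ exceeds a constant. Sorting the entries gives (3).

Next, $s_{k+j}$ is at most $s_k$ plus the sum of the $j$ largest entries of $w$. Therefore

$$
w'\le(\max q)\,s_k\mathbf 1^T+\lambda_kU_k(w)\,(0,z^k),
$$

and sorting gives (4). Also, $s_{k+j}$ is at most $s_{k+1}$ plus the sum of the $j-1$ largest entries of $w$. Since $z^k>0$, there is a constant $\theta<1$ such that the sum of the $j-1$ largest entries of $z^k$ is at most $\theta$ times the sum of its $j$ largest entries. The same argument now gives (5).

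*Step 2: a single potential.* The useful index $k$ may change from round to round, so we combine the estimates. Put $A=2C^3$, choose $\eta\in(0,1)$ with $\theta C^{4\eta}\le1$, and put $T=C(A^nC^2)^{1/\eta}$. Define

$$
\varphi_k(w)=\max\Big\{1,\frac{Tw_{(1)}}{w_{(k+1)}}\Big\}^{\eta},\qquad
V_k=A^k\varphi_k\frac{U_k}{L_k},\qquad V=\min_{1\le k<n}V_k .
$$

Since $1\le\varphi_k\le T^\eta$, the quotient $V/R$ lies between two positive constants. Let $\kappa$ be the largest of $1/2$ and the numbers $\lambda_k/\mu_k$. Then $\kappa\le1$, and $\kappa<1$ in the strict case. It therefore suffices to prove

$$
V(w')\le\kappa V(w)+C' \tag{6}
$$

with $C'$ depending only on $q$.

If $R(w)<T$, then $V(w')$ is bounded by (2). So let $R(w)\ge T$, and choose $k$ with $V(w)=V_k(w)$. Since $\varphi_{n-1}(w)=1$, the inequality $V_k(w)\le V_{n-1}(w)$ gives $\varphi_k(w)\le A^nC^2=(T/C)^\eta$. Thus $w_{(k+1)}\ge Cw_{(1)}$, and (3) shows that

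$$
g:=\frac{L_k(w')}{\mu_kL_k(w)}\ge1 .
$$

*Case 1: $w'_{(k)}\ge Tw'_{(1)}$.* Then $k\ge2$ and $\varphi_{k-1}(w')=1$. By (2),

$$
V_{k-1}(w')\le A^{k-1}C^2R(w)\le A^{-1}C^3V_k(w)=\tfrac12V(w).
$$

*Case 2: $w'_{(k)}<Tw'_{(1)}\le w'_{(k+1)}$.* Then $\varphi_k(w')=1$, and (4) gives

$$
V_k(w')\le\kappa V(w)+A^nC^2T.
$$

*Case 3: $w'_{(k+1)}<Tw'_{(1)}$.* By (2), $w'_{(1)}\le Cg\mu_kL_k(w)\le C^3g\,w_{(1)}$ and $w'_{(k+1)}\ge w_{(k+1)}/C$. Hence $\varphi_k(w')\le(C^4g)^\eta\varphi_k(w)$. Now (5) gives

$$
V_k(w')\le\theta C^{4\eta}g^{\eta-1}\kappa V(w)+A^nC^2T^{1+\eta}\le\kappa V(w)+A^nC^2T^{1+\eta}.
$$

Thus (6) holds in every case. ∎

**Theorem 1.** The weights $q$ are positively complete if and only if (P) holds. More precisely, fix $n\ge2$, $q$ and $d\ge2$.

1. If (P) holds and all its inequalities are strict, then $\operatorname{dep}_d(\varepsilon)=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.
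2. If (P) holds with at least one equality, then there are $c,C>0$ such that $\varepsilon^{-c}\le\operatorname{dep}_d(\varepsilon)\le\varepsilon^{-C}$ for all small $\varepsilon$.
3. If (P) fails, then KSDS fails to terminate on a nonempty open set of positive definite forms of degree $d$.

*Proof.* Let $M$ be a word and $w=\mathbf 1^TM$. The vertices of its cell are $p_i=Me_i/w_i$. For $B\in\mathcal B(q)$, there is a permutation $\pi$ such that the cell of $MB$ has the vertices

$$
\frac{w_{\pi(1)}p_{\pi(1)}+\cdots+w_{\pi(j)}p_{\pi(j)}}{w_{\pi(1)}+\cdots+w_{\pi(j)}}\qquad(j=1,\ldots,n).
$$

Each of them gives $p_{\pi(1)}$ a weight of at least $1/(nR(w))$. So the new cell lies in a homothetic copy of the old one with ratio $1-1/(nR(w))$. By Lemma 3.1, there is $\gamma>0$ such that $\delta_m\le e^{-\gamma m}$ in case 1 and $\delta_m\le m^{-\gamma}$ in case 2. Lemma 2.2 gives both upper bounds.

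The $(n!)^m$ cells of length $m$ cover $\Delta$, so $\delta_m\ge(n!)^{-m}$. By Lemma 2.2, this gives the lower bound in case 1.

Now suppose that $\rho^-(q_{[1,k]})\le\rho^+(q_{[k+1,n]})$. Choose $H\in\mathcal B(q_{[1,l]})$ with $l\le k$, and $G_0\in\mathcal B(q_{[k+1,n]})$, attaining these two numbers. Put $G=\langle K(q_{[l+1,k]}),G_0\rangle$ if $l<k$, and $G=G_0$ if $l=k$. Then $B=\langle H,G\rangle$ satisfies

$$
\rho(B)=\rho(G)\ge\rho(G_0)\ge\rho(H).
$$

Let $y\ge0$ be an eigenvector of $G$ for $\rho(G)$. The vector $B^m(0,y)$ has second block $\rho(B)^my$ and norm $O(m^n\rho(B)^m)$. On the other hand, $B^me_1$ has second block zero. Hence $\delta_m\ge c'm^{-n}$ for some $c'>0$, which gives the lower bound in case 2.

In case 3 we can choose $k$ so that $\rho(H)<\rho(B)$. Both numbers are eigenvalues of $B$ with eigenvectors in $\Delta$, so the second part of Lemma 2.2 applies. ∎

The proof also shows that (P) holds if and only if each of the $n!$ matrices in $\mathcal B(q)$ has only one eigenvector in $\Delta$.

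## 4 Negative completeness and the second main result

In this section a *cone* is a set closed under multiplication by nonnegative scalars. It need not be convex. Let $F_k=\mathbb R^k_+\times\{0\}\subset\mathbb R^n_+$.

**Definition 4.1.** Let $\mathcal S(q)$ be the monoid generated by $K$ and all permutation matrices. Let $\mathcal S_1(q)$ be the monoid generated by $K$ and the permutation matrices fixing $e_1$. For $x>0$, let $\Omega(x)$ be the smallest closed cone containing $\mathcal S_1(q)x$. Let $D$ be the smallest closed cone containing the test points $M\mathbf 1$ of all nonempty words $M$.

The cone $D$ is invariant under $\mathcal S(q)$. Since $K$ acts on $F_k$ as $K(q_{[1,k]})$, the cone $D\cap F_k$ is invariant under $\mathcal S(q_{[1,k]})$.

Our aim is to deduce $D=\mathbb R^n_+$ from (N). The cells need not shrink, and the main difficulty comes from the following cone, which is never subdivided.

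**Definition 4.2.** Let $r$ be the largest index with $q_1<\cdots<q_r$. For $j\le r$, let $\xi_j\in F_j$ be the Perron vector of $K(q_{[1,j]})$, normalized to have $j$th coordinate $1$. Thus $K\xi_j=q_j\xi_j$. Let $\Xi(q)$ be the set of nonnegative linear combinations of $\xi_1=e_1,\ldots,\xi_r$.

**Lemma 4.1.** If $\Xi(q)\subset D$, then $D=\mathbb R^n_+$.

*Proof.* We have $F_1\subset D$. Suppose that $F_{k-1}\subset D$ but $F_k\not\subset D$. We work in $F_k=\mathbb R^k_+$ with the weights $q_{[1,k]}$, and take an open ball $O\subset F_k\setminus D$.

By invariance, $D$ contains the boundary of $MF_k$ for every word $M$. So $O$ lies in every cone $MF_k$ that it meets. By (b), there are words $M_m=P_1K\cdots P_mK$ with $O\subset M_mF_k$ for all $m$.

Put $w^m=\mathbf 1^TM_m$, and write $w^{m+1}_j=q_js^m_j$ as in (a), with $s^m_0=0$. The cell of $M_m$ has relative volume $|\det M_m|/\prod_jw^m_j$. Passing from $m$ to $m+1$ multiplies this volume by

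$$
\prod_{j=2}^k\big(1-s^m_{j-1}/s^m_j\big).
$$

The volumes are bounded below, so $\sum_m s^m_{j-1}/s^m_j<\infty$ for each $j$. In particular, $w^m_{j-1}/w^m_j\to0$ for $2\le j\le k$.

For large $m$, both $w^m$ and its rearrangement $w^mP_{m+1}=(s^m_j-s^m_{j-1})_j$ are therefore strictly increasing. Hence $P_{m+1}=I$ for all $m\ge m_0$, and then

$$
w^{m+1}_j=\frac{q_jw^m_j}{1-s^m_{j-1}/s^m_j}.
$$

It follows that $w^m_j/q_j^m$ has a finite positive limit. Thus $q_1<\cdots<q_k$, that is, $k\le r$.

Let $v=\sum_{j\le k}c_j\xi_j$ be a point of $M_{m_0}^{-1}O$. Then $K^{-m}v\ge0$ for all $m$. The $j$th coordinate of $q_j^mK^{-m}v$ tends to $c_j$, so $c_j\ge0$. Hence $v\in\Xi(q)\subset D$. This gives $O\subset D$, a contradiction. ∎

**Lemma 4.2.** Let $B=\langle H,G\rangle$, where $H$ has size $k$ and $\rho(H)\ge\rho(G)$. For every $x>0$, the sequence $B^mx/|B^mx|$ has an accumulation point in $F_k$.

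*Proof.* Write $B^mx=(x^m,y^m)$, and let $z\ge0$ be a left eigenvector of $H$ for $\rho(H)$. If the assertion fails, then $|y^m|\ge c|x^m|$ for some $c>0$ and all $m$. Since $zE>0$, there is $c'>0$ with

$$
zx^{m+1}=\rho(H)\,zx^m+zEy^m\ge(\rho(H)+c')\,zx^m .
$$

So $|y^m|$ is at least a positive constant times $(\rho(G)+c')^m$. This contradicts $y^m=G^my^0$. ∎

Write $\bar q=q_{[2,n]}$, $\bar K=K(\bar q)$ and $\bar x=(x_2,\ldots,x_n)^T$. The next two lemmas use the condition

$$
\text{some }B\in\mathcal B(\bar q)\text{ has }\rho(B)<q_1,\text{ or is irreducible and has }\rho(B)=q_1. \tag{H}
$$

Rescaling $q$ changes neither (H) nor the cones defined above, so we may take $q_1=1$. Given $W\in\mathcal S(\bar q)$, write it as a product of generators, and replace $\bar K$ by $K$ and each $P$ by $1\oplus P$. This gives a *lift*

$$
\widetilde W=\begin{pmatrix}1&h\\0&W\end{pmatrix}\in\mathcal S_1(q),
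$$

where $h\ge0$, and $h\neq0$ if $\bar K$ occurs in the product.

For $\omega>1$, we call two nonnegative vectors *$\omega$-close* if each is at most $\omega$ times the other. Every nonnegative matrix preserves this relation.

The next lemma says that an orbit approaches $e_1$ at every small scale. It rests on a non-lattice property of growth rates, an idea familiar from the theory of linear semigroups (see [11]). We prove directly the case that we need.

**Lemma 4.3.** Suppose that $1=q_1<q_2$ and that (H) holds. Then there is $y>0$ in $\mathbb R^{n-1}$ with the following property. For all $x>0$ and $\omega>1$, there is $\varepsilon_0>0$ such that, whenever $0<\varepsilon<\varepsilon_0$, the cone $\Omega(x)$ contains a point $\omega$-close to $(1,\varepsilon y)$.

*Proof.* The hypotheses force $n\ge3$. We first find a primitive $G\in\mathcal S(\bar q)$ with $\lambda=\rho(G)\le1$. If the matrix $B$ in (H) is irreducible, take $G=B$. Otherwise $B^p\to0$ as $p\to\infty$. The matrix $\bar KP\bar K$ is positive when $P$ exchanges the first and last coordinates, so we can take $G=\bar KP\bar KB^p$ with $p$ large.

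Let $u,y>0$ be left and right Perron vectors of $G$ with $uy=1$, so that $\lambda^{-m}G^m\to yu$. By (b), the entries of $y=\lambda^{-1}Gy$ are distinct. With $b=u\bar x>0$, we have

$$
\widetilde G^mx=\Big(x_1+\sum_{i<m}hG^i\bar x,\ \ \lambda^m\big(by+o(1)\big)\Big),\qquad hy>0. \tag{7}
$$

If $\lambda=1$, this vector is proportional to $\big(1,(y+o(1))/(m\,hy)\big)$. The assertion follows because $(m+1)/m\to1$.

Now let $\lambda<1$. In the circle group $\mathbb R_{>0}/\lambda^{\mathbb Z}$, let $\Gamma$ be the closure of the classes of the numbers $uWy$, $W\in\mathcal S(\bar q)$. Since

$$
\lambda^{-m}\,uWG^mW'y\longrightarrow(uWy)(uW'y),
$$

$\Gamma$ is a closed subsemigroup. It is therefore a finite subgroup or the whole circle.

Suppose that $\Gamma$ is finite. Then all the numbers $uWy$ lie in a discrete subgroup of $\mathbb R_{>0}$. Put $\mu=\max\bar q>1$. For permutation matrices $P,P'$, consider the sequence

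$$
a_m=uP\bar K^mP'y\qquad(m\ge0).
$$

It is a combination of the sequences $q_j^m$, $j\ge2$, with polynomial coefficients. Also $a_m\ge c\mu^m$ for some $c>0$, since $\mu^m$ is a diagonal entry of $\bar K^m$. Hence $a_{m+1}/a_m\to\mu$.

By discreteness, $a_{m+1}-\mu a_m=0$ for all large $m$. As $\bar K$ is invertible, this sequence satisfies a linear recurrence that can be run backwards. So it vanishes for $m=0$ as well:

$$
uP(\bar K-\mu I)P'y=0\qquad\text{for all }P,P'.
$$

The sum of the vectors $uP$ is a positive multiple of $\mathbf 1^T$. The vectors $P'y$ span $\mathbb R^{n-1}$, because $y$ is positive and not constant. Thus $\mathbf 1^T\bar K=\mu\mathbf 1^T$. But then every element of $\mathcal S(\bar q)$ has spectral radius at least $1$, contrary to $\lambda<1$.

So $\Gamma$ is the whole circle. Choose finitely many $W_i\in\mathcal S(\bar q)$ such that every positive number is $\omega$-close to some $\lambda^muW_iy$ with $m\in\mathbb Z$. Replacing $W_i$ by $G^pW_i$ does not change this set of numbers. Taking $p$ large, we may therefore assume that $W_iy$ is $\omega$-close to $(uW_iy)y$.

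The first coordinate in (7) has a limit $a>0$. For all large $m$, the point $\widetilde W_i\widetilde G^mx$ is then $\omega^2$-close to

$$
a\Big(1,\ \frac ba\,\lambda^m(uW_iy)\,y\Big).
$$

This proves the assertion with $\omega^3$ in place of $\omega$, which suffices. ∎

**Lemma 4.4.** If (H) holds, then $\Xi(q)\subset\Omega(x)$ for every $x>0$.

*Proof.* We use induction on $n$, with $q_1=1$. If $q_2\le1$, then $\Xi(q)=F_1$, and it suffices to apply Lemma 4.2 to $\langle(1),B\rangle\in\mathcal S_1(q)$. This covers $n=2$. So let $q_2>1$, and hence $n\ge3$.

We first check that $\bar q$ satisfies (H). Index the rows and columns of $B$ by $2,\ldots,n$. Column $j$ is $q_j$ times the indicator vector of the first $j-1$ terms of a certain ordering of $\{2,\ldots,n\}$. Deleting $2$ from this ordering defines a matrix $B'\in\mathcal B(q_{[3,n]})$. It is entrywise at most the principal submatrix of $B$ on $\{3,\ldots,n\}$. Hence $\rho(B')\le\rho(B)<q_2$, as required.

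Fix $\omega>1$, and take $y=(y_2,\ldots,y_n)^T$ and $\varepsilon_0$ from Lemma 4.3. Let $v=\sum_{j\le r}c_j\xi_j$ with all $c_j>0$, and put

$$
v^m=K^{-m}v=\sum_{j\le r}c_jq_j^{-m}\xi_j .
$$

Then $v^m\to c_1e_1$, and $\bar v^m$ is a nonzero point of $\Xi(\bar q)$. Fix $m$ for the moment. By induction, there are $t_i>0$ and $W_i\in\mathcal S_1(\bar q)$ with $t_iW_iy\to\bar v^m$ as $i\to\infty$. Write

$$
\widetilde W_i(0,t_iy)=(\beta_i,\ t_iW_iy).
$$

The lift $\widetilde W_i$ is a product of copies of $K$ and of permutations fixing the first two coordinates. On nonnegative vectors $p$, none of these factors decreases $p_2$. Each of them also preserves the inequality $p_1\le\gamma p_2$, where $\gamma=q_2/(q_2-1)$, because

$$
(Kp)_1=p_1+(Kp)_2\le(\gamma/q_2+1)(Kp)_2=\gamma(Kp)_2 .
$$

Consequently

$$
\limsup_i t_i\le v^m_2/y_2,\qquad \limsup_i\beta_i\le\gamma v^m_2 .
$$

Since $v^m_2\to0$ and $v^m_1\ge c_1$, we can choose $m$ so that, for all large $i$, the number $s_i=v^m_1-\beta_i$ is positive and $t_i/s_i<\varepsilon_0$. By Lemma 4.3, $\Omega(x)$ contains a point $\omega$-close to $(s_i,t_iy)$. By invariance, it contains a point $\omega$-close to

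$$
K^m\widetilde W_i(s_i,t_iy)=K^m(v^m_1,\ t_iW_iy).
$$

These vectors tend to $v$ as $i\to\infty$. Since $\omega>1$ is arbitrary and $\Omega(x)$ is closed, we get $v\in\Omega(x)$. Such points $v$ are dense in $\Xi(q)$. ∎

**Theorem 2.** Let $n\ge2$. The weights $q$ are negatively complete if and only if (N) holds. If (N) fails, then in every degree $d\ge1$ there is a nonempty open set of forms that are not positive semi-definite and on which KSDS does not terminate.

*Proof.* Suppose that (N) holds. We claim that, for each $k$, the cone $D$ contains a vector whose support is exactly $\{1,\ldots,k\}$. For $k=n$, take $K\mathbf 1$.

Let $k<n$, and assume the claim for all larger indices. By (N), there are $l>k$, $H\in\mathcal B(q_{[1,k]})$ and $G\in\mathcal B(q_{[k+1,l]})$ with $\rho(H)\ge\rho(G)$. Lemma 4.2, applied in $F_l$, gives a nonzero point of $D\cap F_k$. Permute its first $k$ coordinates so that the $k$th is positive, and apply $K$. This proves the claim.

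By (N) for $k=1$, there is a least $l\ge2$ such that some $B\in\mathcal B(q_{[2,l]})$ has $\rho(B)\le q_1$. By (c) and the minimality of $l$, this $B$ is irreducible. So $q_{[1,l]}$ satisfies (H). Moreover $q_l\le\rho(B)\le q_1$, so $r<l$ and $\Xi(q_{[1,l]})=\Xi(q)$.

Apply Lemma 4.4 in $F_l$ to the vector supplied by the claim. We obtain $\Xi(q)\subset D$, and Lemma 4.1 gives $D=\mathbb R^n_+$. A form that is negative somewhere on $\mathbb R^n_+$ is therefore negative at a test point, and KSDS refutes it.

Conversely, suppose that $\lambda=\rho^+(q_{[1,k]})$ is less than $\mu=\rho^-(q_{[k+1,n]})$. Take the vector $z$ for $q_{[1,k]}$ and the vector $u$ for $q_{[k+1,n]}$ from Lemma 2.1. For $x>0$, define the permutation invariant functions

$$
\alpha(x)=\max_P\,(z,0)Px,\qquad \beta(x)=\min_P\,(0,u)Px .
$$

Split $x=(x',x'')$ after coordinate $k$, and put $t=(Kx)_{k+1}$. Then

$$
Kx=\big(K(q_{[1,k]})x'+t\mathbf 1,\ \ K(q_{[k+1,n]})x''\big).
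$$

This vector is decreasing, so both extrema at $Kx$ are attained by permutations preserving the two blocks. By (1),

$$
\alpha(Kx)\le\lambda\alpha(x)+t|z|,\qquad
\beta(Kx)\ge\mu\beta(x),\qquad \beta(Kx)\ge t\min u .
$$

Therefore

$$
\frac{\alpha(Kx)}{\beta(Kx)}\le\frac{\lambda}{\mu}\cdot\frac{\alpha(x)}{\beta(x)}+\frac{|z|}{\min u},
$$

and $\alpha/\beta$ is bounded on the test points. Hence there is $c>0$ such that $x_{k+1}+\cdots+x_n\ge2c|x|$ on $D$. The form

$$
|X|^{d-1}\big(x_{k+1}+\cdots+x_n-c|X|\big)
$$

is positive on the compact set $D\cap\Delta$ and negative at $e_1$. The same is true of all nearby forms. KSDS can neither refute nor prove any of them. ∎

**Corollary 1.** Let $n,d\ge2$. KSDS terminates on Lebesgue almost every form of degree $d$ if and only if (P) holds.

*Proof.* Since $\rho^-\le\rho^+$, condition (P) implies (N). Under (P), the algorithm can therefore fail only on the boundary of the convex cone of positive semi-definite forms, which is a null set. The converse is part 3 of Theorem 1. ∎

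**Corollary 2.** Let $q_j=j^{-s}$ with $s\in\mathbb R$. For each $n\ge2$, these weights are negatively complete if and only if $s\ge0$. They are positively complete for all $n$ if and only if $s\ge1$.

*Proof.* If $s\ge0$, then $\rho^+(q_{[1,k]})\ge q_k\ge q_{k+1}\ge\rho^-(q_{[k+1,n]})$. If $s<0$, then (c) gives $\rho^-(q_{[2,n]})\ge q_2>q_1$.

Let $s\ge1$. The column sums occurring in $\rho^-(q_{[1,k]})$ are $jq_j\ge kq_k$. Those occurring in $\rho^+(q_{[k+1,n]})$ are $(j-k)q_j<kq_k$. Hence (P) holds strictly.

Let $s<1$, and reverse the order of the rows of $K(q_{[2,n]})$. The resulting matrix has a principal submatrix of size at least $(n-1)/2$ whose entries are all at least $\min(1,n^{-s})$. So $\rho^+(q_{[2,n]})\to\infty$, and (P) fails for large $n$. ∎

As a first example, take $n=2$. Both (P) and (N) reduce to $q_1\ge q_2$. For $q=(1,2)$ and $f=2x_2-x_1$, one round produces $f$ itself and the trivially positive form $2x_1+2x_2$. Since $f(1,1)>0$, KSDS runs forever, although $f(1,0)<0$. This is a counterexample to the conjecture of [7].

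For $n=3$ the two conditions differ. We have $\rho^+(a,b)=\max(a,\tau)$ and $\rho^-(a,b)=\min(a,\tau)$, where $\tau$ is the positive root of $\tau^2=b(\tau+a)$. For $q=(1,a,b)$, it follows that

$$
\begin{aligned}
\text{(P)}&\iff\big[\,a\le1\ \text{ and }\ b(1+a)\le1\,\big]\ \text{ and }\ \big[\,b\le1\ \text{ and }\ b^2\le a(1+b)\,\big],\\
\text{(N)}&\iff\big[\,a\le1\ \text{ or }\ b(1+a)\le1\,\big]\ \text{ and }\ \big[\,b\le1\ \text{ or }\ b^2\le a(1+b)\,\big].
\end{aligned}
$$

The weights $(1,\frac12,\frac13)$, $(1,1,\frac12)$ and $(1,1,1)$ illustrate the three cases of Theorem 1, in that order. The weights $(1,2,\frac13)$ are negatively complete although $(1,2)$ are not. Thus an unused variable can restore negative completeness.

## 5 Conclusion

Both kinds of completeness of KSDS are decided by comparing the growth rates of $q_{[1,k]}$ and $q_{[k+1,n]}$. Proving every positive definite form requires the slowest rate of the first block to be at least the fastest rate of the second. Refuting every false inequality requires only that the fastest rate of the first block be at least the slowest rate of the second. Three quantitative questions remain.

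1. When (P) holds with an equality, what is the exact exponent in part 2 of Theorem 1?
2. For fixed $n$ and $d$, which weights minimize the upper limit of $\operatorname{dep}_d(\varepsilon)/\log(1/\varepsilon)$? In particular, can the weights of NEWTSDS be improved?
3. When (N) holds but (P) fails, our proof gives no explicit bound on the number of rounds of a refutation. How does this number grow as the negative minimum of the form tends to zero?
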